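# On Learning from Ambiguous Information in Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple instance model a learner sees tuples of instances, and the label of a tuple tells only whether some instance in it is positive. The standard efficient algorithms for this model need independent instances and a noise tolerant concept class. We show that the ambiguity can be removed if the tuples are given as quantum examples. A single procedure, which knows neither the concept class nor the distribution, extracts correctly labeled instances from them.

It follows that every efficiently PAC-learnable class can be learned efficiently from quantum multiple instance examples. The instances may be dependent, provided that positive and negative instances occur in overlapping contexts. Under the same condition even axis-parallel rectangles cannot be learned efficiently from classical examples, assuming subexponential hardness of learning with errors. For $r\ge\log_2(4/\epsilon)$ independent instances we learn $d$-dimensional rectangles in polynomial time from $O(d/\epsilon)$ quantum examples, whereas $\Omega(d\log r)$ classical examples are necessary regardless of run time.

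**Keywords:** computational learning theory, multiple instance problem, quantum examples, axis-parallel rectangles.

## 1 Introduction and statement of results

### 1.1 The PAC learning model and quantum examples

Let $X$ be a finite domain whose elements are written with $n$ bits, and let $\mathcal C\subseteq 2^X$ be a concept class. We identify a concept $C$ with its indicator function and call the instances in $C$ positive. The following notion is due to [Valiant, 1984].

**Definition 1.1** *An algorithm $\mathcal A$ PAC-learns $\mathcal C$ with accuracy $\epsilon$ and confidence $\delta$ from $m_{\mathcal A}(\epsilon,\delta)$ examples if the following holds for every distribution $D$ on $X$ and every $C\in\mathcal C$. Given this many independent pairs $(x,C(x))$ with $x$ drawn from $D$, the algorithm returns with probability at least $1-\delta$ a hypothesis $\hat C$ with $D(C\triangle\hat C)<\epsilon$.*

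Hypotheses are always classical descriptions, and those of an efficient algorithm can be evaluated efficiently.

In the model of [Bshouty and Jackson, 1999] a random example is replaced by the *quantum example* $\sum_x\sqrt{D(x)}\,|x,C(x)\rangle$. Measuring this state gives a classical example. For arbitrary $D$ quantum examples reduce the sample size only by a constant factor [Arunachalam and de Wolf, 2018]. Their best known uses rely on Fourier sampling, and hence on a special distribution and a special class. This is the case for DNF formulas [Bshouty and Jackson, 1999] and for noisy linear functions [Cross et al., 2015; Grilo et al., 2019].

### 1.2 Ambiguous information — multiple instances in superposition

In the multiple instance model of [Dietterich et al., 1997] an example is a tuple $\mathbf x=(x_1,\dots,x_r)$ drawn from an unknown distribution $P$ on $X^r$, together with the label $C^{(r)}(\mathbf x)=\max_j C(x_j)$. In drug design the tuple lists the shapes of a molecule, and the molecule is active if one of its shapes binds. The error of a hypothesis $\hat C\subseteq X$ is

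$$\mathrm{err}(\hat C)=P\{\mathbf x:\hat C^{(r)}(\mathbf x)\ne C^{(r)}(\mathbf x)\},$$

and accuracy in this model refers to this error. We write $q$ for the probability of a negative tuple. The hypothesis $\hat C=X$ has error $q$.

**Definition 1.2** *A quantum $r$-instance example is a copy of the state*

$$|\Psi\rangle=\sum_{\mathbf x\in X^r}\sqrt{P(\mathbf x)}\;|x_1,\dots,x_r\rangle\,|C^{(r)}(\mathbf x)\rangle .$$

The learner receives only such copies. It cannot ask queries, and it has no access to a circuit which prepares the state.

We will not assume that the instances of a tuple are independent. Instead we measure whether a positive instance occurs in surroundings in which negative instances also occur. Fix a position $j$ and write a tuple as $(x,z)$, where $x=x_j$ and the *context* $z$ consists of the other $r-1$ instances. A context is negative if all its instances are negative. Let $P_j$ be the distribution of $x_j$, and let $P(z\mid x)$ be the conditional distribution of the context. Instances with $P_j(x)=0$ are ignored.

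**Definition 1.3** *For $u\in C$ and $v\notin C$ let*

$$\beta_j(u,v)=\sum_{z\text{ negative}}\sqrt{P(z\mid u)\,P(z\mid v)},\qquad \omega_j(u)=\sum_{v\notin C}P_j(v)\,\beta_j(u,v)^2 .$$

*Let $\eta_\gamma$ be the probability that a tuple is positive but contains no positive instance $x_j$ with $\omega_j(x_j)\ge\gamma$. We say that $P$ has overlap $\gamma$ if $\eta_\gamma=0$.*

For example, independent instances have overlap $q^2$. Dependent examples are given in Corollary 1.8.

### 1.3 Previous and new results

The most studied class in this model is that of the axis-parallel rectangles $\prod_{i=1}^d[0,b_i]$, which we consider on a finite grid. For arbitrary $P$ there is a hardness result.

**Theorem 1.4 ([Auer et al., 1997])** *If rectangles can be learned in polynomial time from $r$-instance examples under arbitrary distributions, then DNF formulas can be PAC-learned in polynomial time.*

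Starting with [Long and Tan, 1996], efficient algorithms were therefore developed for independent instances, $P=D^r$.

**Theorem 1.5 ([Auer, 2000])** *Rectangles in dimension $d$ can be learned in polynomial time from $O\big(\frac{d^2r}{\epsilon^2}\log\frac d\delta\big)$ independent $r$-instance examples.*

**Theorem 1.6 ([Blum and Kalai, 1998])** *A class which is efficiently learnable with one-sided random classification noise is efficiently learnable from independent $r$-instance examples.*

For dependent instances the sample size grows only logarithmically with $r$ [Sabato and Tishby, 2012]. The efficient reduction in that paper needs a learner which copes with inconsistent data. Sample bounds for learning the labels of single instances were obtained by [Doran and Ray, 2016] under a condition related to overlap, namely that negative instances appear sufficiently often in negative tuples.

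Our main result is that with quantum examples neither independence nor noise tolerance is needed. Any PAC algorithm can be used unchanged.

**Theorem 1.7** *Let $\mathcal A$ PAC-learn $\mathcal C$. For $\epsilon,\delta,\gamma\in(0,1]$ put*

$$M=m_{\mathcal A}\Big(\Big(\frac{\gamma\epsilon}{4r}\Big)^3,\frac\delta3\Big),\qquad T=\Big\lceil\frac{4M+16\ln(3/\delta)}{\epsilon}\Big\rceil .$$

*There is a quantum algorithm which, for every distribution $P$ on $X^r$ and every $C\in\mathcal C$, returns with probability at least $1-\delta$ a hypothesis with*

$$\mathrm{err}(\hat C)<\eta_\gamma+\epsilon .$$

*It uses $O(T^2/\delta)$ quantum $r$-instance examples, at most one run of $\mathcal A$, and additional time $O(nrT^2/\delta)$.*

**Corollary 1.8** *Let $\mathcal C$ be PAC-learnable in polynomial time. In each of the following cases $\mathcal C$ can be learned from quantum $r$-instance examples in time polynomial in $n$, $r$, $1/\epsilon$, $1/\delta$ and $1/\lambda$.*

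*(a) The conditional probability of $x_j=x$ given the other instances is always at least $\lambda P_j(x)$. For independent instances this holds with $\lambda=1$.*

*(b) $P$ is a mixture of product distributions, each of which has weight at least $\lambda$ and gives a negative tuple with probability at least $\lambda$.*

*(c) $P=\lambda D^r+(1-\lambda)P'$, where $P'$ is an arbitrary distribution with all marginals equal to $D$, and $D^r$ gives a negative tuple with probability at least $\lambda$.*

The gain comes from the examples and not just from quantum computation. To show this we use the *learning with errors* (LWE) problem of [Regev, 2009]. Let $Q$ be a prime with $k^2\le Q\le2k^2$, and let $s\in\mathbf Z_Q^k$ be uniformly random. An LWE pair is $(a,\langle a,s\rangle+e)$, where $a\in\mathbf Z_Q^k$ is uniform and $e$ is a discrete Gaussian of width $2\sqrt k$, conditioned on $|e|<Q/4$. We assume that no quantum algorithm with run time $2^{O(\sqrt k\log k)}$ distinguishes classical LWE pairs from uniform pairs with constant advantage for infinitely many $k$. The best known algorithms take time $2^{\Omega(k)}$.

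**Theorem 1.9** *Under this assumption, $d$-dimensional rectangles cannot be learned with $\epsilon=\delta=1/20$ under all distributions with overlap $\gamma$*

*(a) from classical $r$-instance examples in time $\mathrm{poly}(d,r,1/\gamma)$, even by a quantum computer;*

*(b) from quantum $r$-instance examples in time $\mathrm{poly}(d,r)\cdot\gamma^{-1/3}$.*

*Both statements hold even if the hypothesis may be any efficiently evaluable classifier of tuples.*

Thus Theorem 1.7 has no classical counterpart, and a polynomial dependence on $1/\gamma$ cannot be avoided.

For independent instances a second procedure needs far fewer examples. It gives an unconditional and unbounded separation, although $D$ is arbitrary and unknown.

**Theorem 1.10** *Let $P=D^r$ with arbitrary $D$.*

*(a) Suppose that $\mathcal A$ PAC-learns $\mathcal C$ with $m_{\mathcal A}(\epsilon,1/10)\le s/\epsilon$ for all $\epsilon\in(0,1]$, where $s\ge1$. If $r\ge\log_2(4/\epsilon)$, then $\mathcal C$ can be learned with accuracy $\epsilon$ and confidence $1/5$ from $O(s/\epsilon)$ quantum $r$-instance examples, using at most one run of $\mathcal A$ and polynomial additional time. In particular, rectangles can be learned in polynomial time from $O(d/\epsilon)$ such examples.*

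*(b) For $d\ge2$ and $r\ge4$, learning rectangles with accuracy $1/100$ and confidence $1/5$ requires $\Omega(d\log r)$ classical $r$-instance examples.*

If run time is ignored, $s$ can be taken proportional to the VC-dimension of $\mathcal C$ [Hanneke, 2016].

**Remark 1.11** *Our upper bounds require quantum data. They do not improve Theorems 1.5 and 1.6 for classical data.*

## 2 An algorithm for learning from dependent multiple instances

### 2.1 Basic idea

Correctly labeled negative instances can be taken from negative tuples. The difficulty is to obtain instances which are certainly positive. If replacing one instance turns a negative tuple into a positive tuple, then the new instance must be positive. A classical sample will in general not contain two tuples which differ in only one instance. A quantum example contains all such pairs of tuples in superposition, and we make use of the coherence between them.

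Fix $j$ and discard all registers of $|\Psi\rangle$ except the $j$-th instance and the label. What remains is the density matrix

$$\rho=\sum_z|\Psi_z\rangle\langle\Psi_z|,\qquad |\Psi_z\rangle=\sum_x\sqrt{P(x,z)}\,|x,C^{(r)}(x,z)\rangle .$$

We split $\rho$ into blocks according to the label, and define the $X\times X$ matrices

$$A(u,v)=\langle u,1|\rho|v,0\rangle,\qquad B(u,v)=\langle u,0|\rho|v,0\rangle .$$

**Lemma 2.1** *If $u\in C$ and $v\notin C$ then $A(u,v)=\sqrt{P_j(u)P_j(v)}\,\beta_j(u,v)$. All other entries of $A$ are zero. Furthermore $A^\dagger A\preceq B$, and the singular values of $A$ sum to at most $1/2$.*

**Proof.** The entry $A(u,v)$ is the sum of $\sqrt{P(u,z)P(v,z)}$ over those $z$ for which $(v,z)$ is negative and $(u,z)$ is positive. The first condition says that $v$ and $z$ are negative. Given this, the second says that $u\in C$.

Since $\rho$ is a density matrix, $\rho^2\preceq\rho$. The block of this inequality for label $0$ is $B^2+A^\dagger A\preceq B$.

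Finally let $A=\sum_i\sigma_i|f_i\rangle\langle g_i|$ be a singular value decomposition with all $\sigma_i>0$. Since $\rho\succeq0$,

$$\sigma_i=\langle f_i,1|\rho|g_i,0\rangle\le\tfrac12\big(\langle f_i,1|\rho|f_i,1\rangle+\langle g_i,0|\rho|g_i,0\rangle\big).$$

The vectors $|f_i,1\rangle$ and $|g_i,0\rangle$ are orthonormal, so $\sum_i\sigma_i\le\frac12\operatorname{tr}\rho=\frac12$. □

In particular, for $u\in C$,

$$P_j(u)\,\omega_j(u)=\sum_vA(u,v)^2 . \tag{1}$$

By the lemma every vector in the range of $A$ is supported on positive instances. To move a state into this range we use the Hamiltonian

$$H=A\otimes|1\rangle\langle0|+A^\dagger\otimes|0\rangle\langle1| .$$

Consider the following experiment. Take a copy of $\rho$ and measure the label. If it is $0$, apply $e^{-\mathrm iH}$ and measure the label again. If it has changed to $1$, measure the instance and output it. In all other cases there is no output.

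**Lemma 2.2** *Every output of the experiment is a positive instance. For every $E\subseteq C$, the probability of an output in $E$ is at least*

$$\frac12\Big(\sum_{u\in E}P_j(u)\,\omega_j(u)\Big)^3 .$$

**Proof.** We have $H|g_i,0\rangle=\sigma_i|f_i,1\rangle$ and $H|f_i,1\rangle=\sigma_i|g_i,0\rangle$. Also $H|g,0\rangle=0$ if $g$ is orthogonal to all $g_i$. Hence the block of $e^{-\mathrm iH}$ which leads from label $0$ to label $1$ is $-\mathrm iS$, where

$$S=\sum_i\sin(\sigma_i)\,|f_i\rangle\langle g_i| .$$

The experiment outputs $u$ with probability $\langle u|SBS^\dagger|u\rangle$. This is zero for $u\notin C$, because the $f_i$ lie in the range of $A$.

Let $w_i=\sum_{u\in E}|\langle u|f_i\rangle|^2\in[0,1]$. Since $B\succeq A^\dagger A$ and $\sin^2\sigma\ge\sigma^2/2$ on $[0,1]$, the probability of an output in $E$ is at least

$$\sum_{u\in E}\langle u|SA^\dagger AS^\dagger|u\rangle=\sum_i\sigma_i^2\sin^2(\sigma_i)\,w_i\ge\frac12\sum_i\sigma_i^4w_i .$$

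On the other hand, (1) and Hölder's inequality give

$$\sum_{u\in E}P_j(u)\omega_j(u)=\sum_i\sigma_i^2w_i\le\Big(\sum_i\sigma_i^4w_i\Big)^{1/3}\Big(\sum_i\sigma_iw_i\Big)^{2/3}.$$

The last factor is at most $1$ by Lemma 2.1. □

### 2.2 Calculating an approximation of $e^{-\mathrm iH}$

The learner does not know $H$. But if $Z$ is the phase flip on the label, then

$$H=\tfrac12(\rho-Z\rho Z), \tag{2}$$

and the learner has copies of $\rho$. Copies of a state can serve as a Hamiltonian by the partial swap method of [Lloyd et al., 2014]. Its extension to linear combinations of states is due to [Kimmel et al., 2017]. We include the proof for our case.

**Lemma 2.3** *From $N$ copies of $\rho$ and one copy of a state $\tau$, a circuit with $O(nN)$ gates produces a state within $4/N$ of $e^{-\mathrm iH}\tau e^{\mathrm iH}$ in trace norm.*

**Proof.** Let $\theta=1/N$, and let $W$ swap the working system with a fresh copy of $\rho$. One step tosses a fair coin. On heads it applies $e^{-\mathrm i\theta W}$. On tails it applies $Z$ to the fresh copy and then applies $e^{\mathrm i\theta W}$. Afterwards the copy is discarded. A step takes $O(n)$ gates: a controlled swap between two Hadamard gates records the eigenvalue of $W$ in an ancilla, which is given the required phase and then uncomputed.

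Since $e^{\mp\mathrm i\theta W}=\cos\theta\mp\mathrm i\sin\theta\,W$, for any state $\rho'$ we have

$$\operatorname{tr}_2\big[e^{\mp\mathrm i\theta W}(\tau\otimes\rho')e^{\pm\mathrm i\theta W}\big]=\cos^2\theta\;\tau+\sin^2\theta\;\rho'\mp\mathrm i\sin\theta\cos\theta\,[\rho',\tau].$$

By (2), one step therefore maps $\tau$ to

$$\tau-\mathrm i\sin\theta\cos\theta\,[H,\tau]+\sin^2\theta\,\big(\tfrac12(\rho+Z\rho Z)-\tau\big).$$

By Lemma 2.1, $\|H\|\le1/2$. Thus $\|[H,\tau]\|_1\le1$, and by Taylor's theorem $e^{-\mathrm i\theta H}\tau e^{\mathrm i\theta H}$ differs from $\tau-\mathrm i\theta[H,\tau]$ by at most $\theta^2/2$ in trace norm. The error of one step is hence at most

$$\tfrac23\theta^3+2\theta^2+\tfrac12\theta^2\le4\theta^2 .$$

Quantum operations do not increase trace distance, so $N$ steps have error at most $4/N$. □

### 2.3 Computational issues, Proof of Theorem 1.7

The algorithm performs $T$ independent trials. A trial proceeds as follows.

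1. Choose $j\in\{1,\dots,r\}$ uniformly. Take a fresh example, keep the $j$-th instance and the label, and measure the label. If it is $1$ the trial fails.
2. Toss a fair coin. On heads measure the instance and output it with label $0$.
3. On tails apply Lemma 2.3 for position $j$ with $N=\lceil6T/\delta\rceil$, and measure the label. If it is $1$, measure the instance and output it with label $1$. Otherwise the trial fails.

If fewer than $M$ trials succeed the algorithm returns $\hat C=X$. Otherwise it runs $\mathcal A$ on the first $M$ outputs, with accuracy $\epsilon'=(\gamma\epsilon/4r)^3$ and confidence $\delta/3$, and returns the resulting hypothesis.

**Proof of Theorem 1.7.** At most $T(N+1)$ examples are used, and the time bound follows from Lemma 2.3. Replacing the approximation in step 3 by the exact evolution changes the joint distribution of all outcomes by at most $2T/N\le\delta/3$ in total variation. So it suffices to show that the exact version fails with probability at most $2\delta/3$. The case $q=0$ is trivial.

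By Lemma 2.2 all outputs are labeled correctly. Let $\mu(x)$ be the probability that a trial outputs $x$. By step 2, $\mu(X)\ge q/2$. If $q<\epsilon$ then $X$ is an acceptable hypothesis. If $q\ge\epsilon$, the expected number of successes is at least $2M+8\ln(3/\delta)$, and by the Chernoff bound fewer than $M$ occur with probability at most $\delta/3$.

The outputs of the successful trials are independent draws from $\mu/\mu(X)$, which is pointwise at least $\mu$. Hence, except with probability $\delta/3$, a hypothesis returned by $\mathcal A$ satisfies $\mu(C\triangle\hat C)<\epsilon'$. We bound its two kinds of error.

By step 2, the probability of a negative tuple which is classified as positive is at most

$$\sum_{j=1}^rP\{\mathbf x\text{ negative},\ x_j\in\hat C\}=2r\,\mu(\hat C\setminus C)<2r\epsilon'<\frac\epsilon2 .$$

Let $y_j=P_j\{u\in C\setminus\hat C:\omega_j(u)\ge\gamma\}$. The probability of a positive tuple which is classified as negative is at most $\eta_\gamma+\sum_jy_j$. By Lemma 2.2 and convexity,

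$$\epsilon'>\mu(C\setminus\hat C)\ge\frac1{4r}\sum_{j=1}^r(\gamma y_j)^3\ge\frac14\Big(\frac\gamma r\sum_{j=1}^ry_j\Big)^3 .$$

Thus $\sum_jy_j<4^{1/3}\epsilon/4<\epsilon/2$, and $\mathrm{err}(\hat C)<\eta_\gamma+\epsilon$. □

**Proof of Corollary 1.8.** It suffices to bound the overlap, for which we use (1). Let $u\in C$ and $v\notin C$.

In case (a) we have $P(x,z)\ge\lambda P_j(x)P(z)$, and a context is negative with probability at least $q$. Hence $A(u,v)\ge\lambda q\sqrt{P_j(u)P_j(v)}$. Since $P_j(X\setminus C)\ge q$, the overlap is at least $\lambda^2q^3$. We first estimate $q$ to within $\epsilon/4$, and return $X$ if the estimate is below $3\epsilon/4$. Otherwise $q\ge\epsilon/2$, and we can take $\gamma=\lambda^2\epsilon^3/8$.

For the other cases suppose that $P\ge\sum_cw_cP^c$ pointwise, where the $P^c$ are product distributions. Let $q_c$ and $q_{c,j}$ be the probabilities under $P^c$ of a negative tuple and of a negative context at position $j$. The Cauchy–Schwarz inequality, applied for each $z$, gives

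$$A(u,v)\ge\sum_cw_c\,q_{c,j}\sqrt{P^c_j(u)P^c_j(v)} .$$

We square, drop the mixed terms, and sum over $v\notin C$. Since $q_{c,j}^2\,P_j^c(X\setminus C)\ge q_c^2$, this yields

$$P_j(u)\,\omega_j(u)\ge\sum_cw_c^2q_c^2P_j^c(u).$$

Hence the overlap is at least $\lambda^3$ in case (b) and at least $\lambda^4$ in case (c). □

## 3 An improved algorithm for independent instances

### 3.1 Basic idea

Let $P=D^r$ and $p=D(X\setminus C)$, so that $q=p^r$. Write

$$|\psi\rangle=\sum_x\sqrt{D(x)}\,|x\rangle=\sqrt p\,|\psi_0\rangle+\sqrt{1-p}\,|\psi_1\rangle ,$$

where the unit vectors $\psi_0$ and $\psi_1$ are supported on the negative and the positive instances, respectively. There are two ways to use an example.

- Measuring the label gives $0$ with probability $q$, and then leaves $r$ copies of $\psi_0$.
- Measuring the label in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$ gives the first outcome with probability $1/2$, and then leaves $r$ copies of $\psi$.

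The copies of $\psi_0$ serve as a reference with which other registers can be compared. In this way each negative tuple yields $\Omega(r)$ labeled instances.

### 3.2 Calculating the labels of single instances

We use the swap test [Buhrman et al., 2001] and a version of it with many reference copies, of the kind studied by [Chabaud et al., 2018]. What we have to show is that a single reference of size $O(M)$ survives $M$ tests.

**Lemma 3.1** *There is a distribution $D'\ge D/4$ with the following property. From $M$ copies of $\psi$ and $3\cdot10^4M$ copies of $\psi_0$ one can calculate in polynomial time a sample which is within total variation distance $1/100$ of $M$ independent, correctly labeled draws from $D'$.*

**Proof.** First we replace each copy of $\psi$ by a classical mixture of $\psi_0$ and $\psi_1$. We measure the swap operator on $|\psi\rangle|\psi_0\rangle$. The antisymmetric part of this state is

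$$\tfrac12\sqrt{1-p}\,\big(|\psi_1\rangle|\psi_0\rangle-|\psi_0\rangle|\psi_1\rangle\big).$$

If the outcome is antisymmetric we keep the first register. Otherwise we discard both registers and take a fresh copy of $\psi_0$. This gives $M$ independent registers, each in state $\psi_1$ with probability $(1-p)/4$ and in state $\psi_0$ otherwise. Let $D'$ be the distribution obtained by measuring such a register. Then $D'=D/4$ on $C$ and $D'\ge D$ outside of $C$.

It remains to find the labels. Condition on the states $\psi_{y_1},\dots,\psi_{y_M}$ of the registers, and take $N=2\cdot10^4M$ copies of $\psi_0$ as the reference. For each register in turn we do the following. Give it the number $0$ and number the reference registers $1,\dots,N$. Prepare a fresh control register in the state $|\phi\rangle=(N+1)^{-1/2}\sum_{i=0}^N|i\rangle$. Let $V$ swap the registers $0$ and $i$ when the control is $i$. The label is the outcome of the measurement with the projections

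$$\Pi_0=V\big(|\phi\rangle\langle\phi|\otimes I\big)V,\qquad\Pi_1=I-\Pi_0 .$$

Put $|\Phi_y\rangle=|\phi\rangle|\psi_y\rangle|\psi_0\rangle^{\otimes N}$. Clearly $\Pi_0\Phi_0=\Phi_0$. The $N+1$ states obtained by moving $\psi_1$ to the different positions are orthonormal, so $\|\Pi_0\Phi_1\|^2=1/(N+1)$. Hence the numbers $c_y=\langle\Phi_y|\Pi_y|\Phi_y\rangle$ are $c_0=1$ and $c_1=N/(N+1)$.

Both projections preserve the number of registers in state $\psi_1$. So if we project the control and register $0$ of $\Pi_y\Phi_y$ onto $|\phi\rangle|\psi_y\rangle$, no $\psi_1$ can remain in the reference, and the result is exactly $c_y\Phi_y$. This projection commutes with all later tests, which do not touch these two registers.

Now consider the unnormalized final state in which all $M$ outcomes are correct. By induction its inner product with the initial state is

$$\prod_{i=1}^Mc_{y_i}\ge1-\frac MN .$$

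The actual final state, including the outcomes, is therefore within trace distance $\sqrt{2M/N}=1/100$ of the pure state in which all outcomes are correct and all registers are unchanged. Measuring the $M$ registers gives the sample. □

### 3.3 Proof of Theorem 1.10

**Proof of (a).** Let $m=\lceil10^7s/\epsilon\rceil$. We measure the labels of $m$ examples, and let $m_0$ be the number of negative ones. If $m_0\le\epsilon m/2$ we return $X$. Otherwise we put $M=\lfloor m_0r/(3\cdot10^4)\rfloor$, obtain copies of $\psi$ from $m$ further examples, apply Lemma 3.1, and run $\mathcal A$ with accuracy $s/M$.

By the Chernoff bound the following three statements hold together with probability at least $99/100$.

- If $q<\epsilon/4$ then $m_0\le\epsilon m/2$.
- If $q\ge\epsilon/4$ then $m_0>qm/2$.
- The further examples give at least $mr/4\ge M$ copies of $\psi$.

Assume that they hold. If $X$ is returned then $q<\epsilon$, as required. Otherwise $q\ge\epsilon/4$ and $M\ge64qsr/\epsilon$, and the condition on $r$ gives $p\ge1/2$. Except with probability $1/10+1/100$ we then have

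$$a:=D(C\triangle\hat C)\le\frac{4s}M\le\frac{\epsilon}{16qr}\le\frac1{4r}.$$

A tuple is misclassified only if one of its instances lies in $C\triangle\hat C$ and none lies in $C\cap\hat C$. Therefore

$$\mathrm{err}(\hat C)\le ra\,(p+a)^{r-1}\le2q\,ra\,e^{2ra}\le\frac\epsilon8\,e^{1/2}<\epsilon .$$

For rectangles let $\mathcal A$ return the smallest rectangle containing the positive examples, or the empty set if there are none. Among $M+1$ examples, at most $d$ are misclassified by the hypothesis formed from the other $M$. So the expected error is at most $d/(M+1)$, and Markov's inequality allows $s=O(d)$. □

**Proof of (b).** Let $\ell=\lfloor d/2\rfloor$. For $i\le\ell$ and $1\le t\le r$ let $x_{i,t}$ have the entries $(t,r+1-t)$ in the $i$-th pair of coordinates and zeros elsewhere. Let $D$ be uniform on these $\ell r$ points. For each choice of $(t_1,\dots,t_\ell)$ there is a rectangle which contains exactly the points $x_{i,t_i}$. We choose the target uniformly from these $r^\ell$ rectangles. Then $p=1-1/r$ and $q\ge1/4$.

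Suppose that $\mathrm{err}(\hat C)<1/100$, and let $a=D(C\setminus\hat C)$ and $b=D(\hat C\setminus C)$. False positive tuples have probability

$$p^r-(p-b)^r\ge q(1-e^{-rb}).$$

So $rb<0.05$ and $(p-b)^r>0.24$. False negative tuples have probability

$$(p-b+a)^r-(p-b)^r\ge0.24\,ra ,$$

so $ra<0.05$. Thus $\hat C$ and $C$ differ in fewer than $\ell/10$ of the points.

It follows that two targets for which the same hypothesis is accurate differ in fewer than $\ell/10$ of the $t_i$. So one hypothesis is accurate for at most $2^\ell r^{\ell/10}$ targets. Once the $m$ tuples and the random choices of the learner are fixed, the labels allow at most $2^m$ hypotheses. The probability of success is therefore at most $2^{m+\ell}r^{-0.9\ell}$, which gives $m=\Omega(d\log r)$. □

## 4 Hardness of learning rectangles from classical examples

### 4.1 Basic idea

We encode a pair $(a,b)$ by a list of instances, in such a way that LWE pairs give negative lists and uniform pairs often give positive lists. The coordinates tabulate the inner products with all possible pieces of the secret, a device taken from [Vardi, 2026]. To obtain overlap, each positive instance must also occur with an independent negative context. We produce such tuples without knowing the secret by shifting LWE pairs, as in the key-dependent encryption of [Applebaum et al., 2009].

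Let $k=J^2$, and split each $a\in\mathbf Z_Q^k$ into pieces $a_1,\dots,a_J\in\mathbf Z_Q^J$. The instances are vectors in $\{0,1\}^d$ with $d=JQ^J$. Their coordinates are indexed by pairs $(l,y)$ with $l\le J$ and $y\in\mathbf Z_Q^J$. For $c\in\mathbf Z_Q^J$ define the instance $w(a,c)$ by

$$w(a,c)_{(l,y)}=1\iff\langle a_l,y\rangle\ne c_l .$$

The target rectangle $C$ has upper bound $0$ in the coordinates $(l,s_l)$, where $s$ is the LWE secret, and upper bound $1$ in all others. Thus $w(a,c)$ is positive exactly if $c$ equals

$$c(a):=\big(\langle a_1,s_1\rangle,\dots,\langle a_J,s_J\rangle\big).$$

The all-ones vector, which we denote by $\bot$, is negative.

The *list* of a pair $(a,b)$ has one entry for each $c\in\mathbf Z_Q^J$. The entry is $w(a,c)$ if $|b-\sum_lc_l|>Q/4$ and is $\bot$ otherwise, where residues are taken in $(-Q/2,Q/2)$. The list contains a positive instance exactly if $|b-\langle a,s\rangle|>Q/4$. This never happens for an LWE pair. For a uniform pair and large $k$ it happens with probability at least $1/3$.

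A tuple consists of one instance followed by the lists of $k$ independent pairs, so $r=kQ^J+1$. The distribution $P$ chooses one of the following three kinds of tuple with equal probability, and then applies a uniformly random cyclic shift.

1. The instance $\bot$, followed by lists of LWE pairs.
2. The instance $\bot$, followed by lists of uniform pairs.
3. An instance $w(a',c')$ with uniform $a'$ and $c'$. It is followed by lists of LWE pairs if it is positive, and by lists of uniform pairs if it is negative.

Both $d$ and $r$ are $2^{O(\sqrt k\log k)}$.

**Lemma 4.1** *The distribution $P$ has overlap $1/(9r^3)$.*

**Proof.** Fix $j$ and $u\in C$. Let $\pi(u)$ be the probability that $w(a,c(a))=u$ for uniform $a$. Before the shift each entry of the tuple equals $u$ with probability at most $\pi(u)$. Hence $P_j(u)\le\pi(u)$.

Let $R$ be the distribution of the context formed by $k$ lists of LWE pairs, placed cyclically after position $j$. It is supported on negative contexts. Tuples of the third and the first kind give

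$$P(u,z)\ge\frac{\pi(u)}{3rQ^J}R(z),\qquad P(\bot,z)\ge\frac1{3r}R(z).$$

Thus $A(u,\bot)^2\ge\pi(u)/(9r^2Q^J)\ge P_j(u)/(9r^3)$, and (1) gives the claim. □

**Lemma 4.2** *From a source of pairs one can generate independent labeled tuples, each in time $\mathrm{poly}(d,r)$, with the following properties. If the source gives LWE pairs, then each tuple has distribution $P$ and its label is wrong with probability at most $(2/3)^k$. If the source gives uniform pairs, then every classifier of tuples has error at least $1/3$.*

**Proof.** Tuples of the first kind are built from the source and labeled $0$. Tuples of the second kind are built from our own uniform pairs and labeled $1$.

Tuples of the third kind are also labeled $1$. To build one we draw $a'$ and $c'$. For each of the $k$ lists we take a pair $(a,b)$ from the source, draw a fresh uniform $t\in\mathbf Z_Q^J$, and use the pair $(\bar a,\bar b)$ with

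$$\bar a_l=a_l+t_la'_l,\qquad\bar b=b+\sum_lt_lc'_l .$$

For an LWE source, $\bar a$ is uniform and independent of $a'$, $c'$, $t$ and $e$, and

$$\bar b-\langle\bar a,s\rangle=e+\sum_lt_l\big(c'_l-\langle a'_l,s_l\rangle\big).$$

If $w(a',c')$ is positive the sum vanishes, and $(\bar a,\bar b)$ is an LWE pair. Otherwise the sum is uniform, because $Q$ is prime, and $(\bar a,\bar b)$ is a uniform pair. So the tuples have distribution $P$. A label is wrong only if $k$ lists of uniform pairs are all negative.

For a uniform source the first two kinds have the same distribution and opposite labels. Each has probability $1/3$. □

### 4.2 Proof of Theorem 1.9

In both parts we turn the learner into a distinguisher with run time $\mathrm{poly}(d,r)=2^{O(\sqrt k\log k)}$. In this time an LWE source produces a wrong label only with probability $o(1)$.

**Proof of (a).** Run the learner with $\gamma=1/(9r^3)$ on tuples from Lemma 4.2. Test its hypothesis on $1000$ fresh tuples, and accept if the observed error is below $1/5$. By Lemmas 4.1 and 4.2 and Hoeffding's inequality, for large $k$ an LWE source is accepted with probability at least $9/10$, and a uniform source with probability at most $1/10$. □

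**Proof of (b).** Suppose that the learner has run time $T=(dr)^c\gamma^{-1/3}$. Put

$$\lambda=\frac{10^{-12}}{4r(dr)^{3c}},\qquad\gamma=\frac{\lambda^2}{4r}.$$

Then $T=\mathrm{poly}(d,r)$ and $T\lambda=10^{-4}$. Generate $K=\lceil100T\rceil$ labeled tuples by Lemma 4.2, and let $\hat P$ be their empirical distribution. The quantum example for $\hat P$ is a superposition of at most $K$ known strings, so it can be prepared in time $\mathrm{poly}(K,d,r)$. Run the learner for $T$ steps on copies of this state, and accept if its hypothesis has error below $1/5$ under $\hat P$.

Let the source be uniform. There are fewer than $2^{T+1}$ hypotheses of length at most $T$, and each has true error at least $1/3$. By Hoeffding's inequality we accept with probability at most $2^{T+1}e^{-2K(2/15)^2}=o(1)$.

Now let the source give LWE pairs, and assume that all $K$ labels are correct. Define a distribution $P^*$ as follows. With probability $1/2$ it gives $(\bot,\dots,\bot)$. Otherwise it draws a tuple from $\hat P$, keeps the instance at a uniformly random position, and replaces all others by $\bot$. Let

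$$P'=(1-\lambda)\hat P+\lambda P^* .$$

For $u\in C$ we have $P'_j(u)\le\hat P_j(u)$. The context $(\bot,\dots,\bot)$ alone shows that under $P'$

$$A(u,\bot)^2\ge\frac{\lambda\hat P_j(u)}{2r}\cdot\frac\lambda2 .$$

By (1), $P'$ has overlap $\gamma$. On quantum examples for $P'$ the learner would therefore return, with probability at least $19/20$, a hypothesis whose error under $\hat P$ is less than $\frac{1}{20(1-\lambda)}<\frac15$.

The quantum examples for $\hat P$ and $P'$ have inner product at least $\sqrt{1-\lambda}$. So $T$ copies of them are within trace distance $\sqrt{T\lambda}=1/100$. Hence we accept with probability at least $0.94-o(1)$. □

## 5 Conclusion and open problems

We have shown that quantum multiple instance examples can be converted into correctly labeled single instances. The conversion does not depend on the concept class, and it needs overlap rather than independence. Under the LWE assumption the resulting advantage over classical examples is superpolynomial already for rectangles.

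The fact that $A$ maps negative instances to positive ones holds whenever the label of a tuple is a nondecreasing function of the labels of its instances. For other rules, such as parity, our argument does not apply, and we do not know which of them allow a conversion. It also remains open to find the best exponent of $1/\gamma$ in Theorem 1.7, and to decide whether Theorem 1.10(a) holds for all $r$.
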